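## FULL ORDER OF CONVERGENCE OF BEST INTERPOLATION WITH BOUNDS ON A DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $s$ minimize $\|s^{(k)}\|_2$ among the interpolants of a function $f$ whose derivative of one fixed order $j\le k$ lies between given measurable bounds. Positive, monotone, convex, and $j$-monotone interpolation and interpolation in a strip are special cases. We prove that if $f$ obeys the bounds and the usual end conditions hold, then $\|f-s\|_\infty\le Ch^{2k}\|f^{(2k)}\|_\infty$, where $h$ is the largest gap between nodes. The order is that of the unconstrained spline, and $C$ depends only on $k$, not on the nodes or the bounds. We also consider the cubic spline of Irvine, Marin, and Smith, whose constraints are read from the data and may be violated by $f$. For nonzero second differences and $f''$ vanishing at the endpoints, it has order four on equally spaced nodes. On general nodes this fails.

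**Key words.** shape-preserving interpolation, splines, error bounds, Green's function, total positivity

**AMS subject classifications.** 41A29, 41A15, 41A25, 65D07

**1. Introduction.** Suppose that $f\in W^{k,2}[a,b]$ is sampled at nodes $a=t_0<t_1<\dots<t_N=b$, where $N\ge k\ge1$, and let $h=\max(t_{l+1}-t_l)$. Denote by $Z$ either the space of all $\zeta\in W^{k,2}[a,b]$ vanishing at the nodes (the *natural* case), or its subspace on which $\zeta',\dots,\zeta^{(k-1)}$ also vanish at $a$ and $b$ (the *clamped* case). The minimizer of $\|s^{(k)}\|_2$ over $f+Z$ is the interpolating spline of degree $2k-1$. For $f\in W^{2k,\infty}[a,b]$ it satisfies

$$\|(f-s)^{(i)}\|_\infty\le C h^{2k-i}\|f^{(2k)}\|_\infty,\qquad 0\le i<k,\tag{1}$$

with $C$ depending only on $k$; see [7, 17]. In the natural case one has to assume here that

$$f^{(l)}(a)=f^{(l)}(b)=0,\qquad k\le l\le 2k-2.\tag{2}$$

The spline need not inherit the positivity, monotonicity, or convexity of $f$. The variational remedy is to fix $j\in\{0,\dots,k\}$ and measurable $\alpha,\beta:[a,b]\to[-\infty,\infty]$, and to solve the problem

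$$\text{minimize }\|s^{(k)}\|_2\quad\text{subject to}\quad s\in f+Z,\quad \alpha\le s^{(j)}\le\beta\ \text{ a.e.}\tag{3}$$

It has a unique solution whenever $f$ satisfies the bounds. Solutions have been characterized in [4] for a strip, in [8] for restrictions on derivatives, and by Micchelli et al. [15] for sign constraints with $j=k$. Irvine, Marin, and Smith [9] introduced a Newton method for $j=k=2$, and Dontchev, Qi, Qi, and Yin [5] proved that it converges quadratically. These works describe $s$ and show how to compute it. Here we ask how much accuracy is given up for the shape.

Part of the answer is elementary. If $f$ is feasible and $E=s-f$, then optimality and integration by parts give $\|E^{(k)}\|_2^2\le\|f^{(2k)}\|_2\|E\|_2$. This yields order $2k$ in $L^2$ and order $2k-\frac12$ in the uniform norm. The argument uses only convexity of the feasible set, and in that generality the loss is real (Example 5.1). Moreover, the uniform bound for $s^{(k)}$ given by Shadrin's theorem [17] in the unconstrained case is false for convex interpolation (Example 5.2).

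Our main result, Theorem 3.4, is that nevertheless no order is lost. *If $f$ satisfies the bounds, and also (2) in the natural case, then the solution of (3) satisfies (1) with a constant depending only on $k$.* Nothing is assumed about mesh ratios, the regularity of $\alpha$ and $\beta$, the contact set, or the existence of strictly feasible points. In particular, the accuracy of convex interpolation does not deteriorate when second divided differences approach zero, although the Newton method was observed in [5] to slow down there. We do not treat simultaneous bounds on derivatives of different orders.

The proof replaces (3) by a linear problem with an uncontrolled potential $V\ge0$, and bounds the $L^1$ norm of its Green's function independently of $V$. The main tool, developed in section 2, says that a spline which is small on a set of large enough measure can be truncated without being much enlarged at any point. It rests on the four functions theorem of Ahlswede and Daykin [1], in the following form. Here $\wedge$ and $\vee$ denote the componentwise minimum and maximum.

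THEOREM 1.1 (see [12, Theorem 2.1]). *Let $g_1,\dots,g_4$ be nonnegative integrable functions on $\mathbf R^n$ such that $g_1(x)g_2(x')\le g_3(x\wedge x')g_4(x\vee x')$ for all $x,x'$. Then $\int g_1\int g_2\le\int g_3\int g_4$.*

The error bounds are proved in section 3. Section 4 deals with the problem of [5, 9], in which the constraints are inferred from the data and $f$ need not be feasible. Section 5 contains the examples.

Among earlier results, the closest that we know of is the study by Utreras [18] of convergence rates for variational monotone cubic interpolation. To our knowledge, (1) has not been established before for problem (3) in general. Fourth-order monotone interpolants of a different, local kind are given in [6], and monotone interpolants with minimal $\|s''\|_\infty$ are studied in [10]. Kopotun and Shadrin [14] showed that $j$-monotone splines with free knots approximate with the unconstrained order; their splines are not solutions of (3). Estimating a spline projector through the decay of its kernel is a classical device [3]. It has been extended to perturbed spline spaces and measures [13], whereas we need weights that may degenerate arbitrarily.

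**2. Truncation of splines.** In this section $(t_i)_{i\in\mathbf Z}$ is strictly increasing, unbounded in both directions, and $t_{i+1}-t_i\le1$. Let $B_i=B_{i,r}$ be the normalized B-spline of order $r$ (degree $r-1$) with support $[t_i,t_{i+r}]$. In particular, $B_{i,1}$ is the characteristic function of $[t_i,t_{i+1})$. A spline of order $r$ is a function $F=\sum\lambda_i(F)B_i$, and $S_{p,q}$ denotes the span of $B_p,\dots,B_q$. We use the following standard facts [2].

- The $B_i$ are nonnegative, locally linearly independent, and sum to one.
- A spline has no more sign changes than its coefficient sequence.
- For $x_1<\dots<x_n$, one has $\det(B_i(x_l))_{i,l=1}^n\neq0$ if and only if $B_l(x_l)\ne0$ for all $l$ (Schoenberg–Whitney).
- $B_{i,r}'=M_i-M_{i+1}$, where $M_i=B_{i,r-1}/\int B_{i,r-1}$.

For $x\in\mathbf R^n$ put $\Sigma x=x_1+\dots+x_n$. Define

$$P_r(x)=\det\big(B_{i-1,r}(x_l)\big)_{i,l=1}^n,\qquad Q_r(x)=\det\big(B_{i,r}(x_l)\big)_{i,l=1}^n$$

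if $x_1\le\dots\le x_n$, and $P_r(x)=Q_r(x)=0$ otherwise. Then $P_1$ and $Q_1$ are the characteristic functions of the boxes $\prod[t_{l-1},t_l)$ and $\prod[t_l,t_{l+1})$. For $y\in\mathbf R^{n+1}$ let $K(x,y)=1$ if $y_l\le x_l\le y_{l+1}$ for all $l$, and $K(x,y)=0$ otherwise. For $r\ge2$, up to positive constant factors,

$$P_r(x)=\int K(x,y)P_{r-1}(y)\,dy,\qquad Q_r(x)=\int K(x,y)Q_{r-1}(y)\,dy.\tag{4}$$

Indeed, with $x_0=-\infty$ and $x_{n+1}=\infty$, the first integral is a positive multiple of $\det\big(\int_{x_{l-1}}^{x_l}M_{i-1}\big)_{i,l=1}^{n+1}$. Taking partial sums of the columns and then differences of consecutive rows gives $P_r(x)$. The second formula is the same with shifted knots. Such interlacing representations are known; compare [16].

For nonnegative functions we write $g_1\preceq g_2$ if

$$g_1(x)g_2(x')\le g_1(x\wedge x')g_2(x\vee x')\quad\text{for all }x,x'.$$

Such relations can be multiplied, and are unaffected by positive constant factors. By Theorem 1.1 they are preserved when some of the variables are integrated out. Since $K\preceq K$ and $P_1\preceq P_1$, (4) gives $P_r\preceq P_r$.

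LEMMA 2.1. *For all $r,n\ge1$, $\ \exp(3^{1-r}\Sigma x)P_r\preceq Q_r$.*

*Proof.* If $P_1(x)Q_1(x')>0$, then $x\le x'$, so the claim holds for $r=1$. Let $r\ge2$, assume the claim for $r-1$ and all $n$, and put $\gamma=3^{2-r}$. By (4),

$$\tilde P(x):=\int K(x,y)\exp(\gamma\Sigma y)P_{r-1}(y)\,dy\quad\text{satisfies}\quad \tilde P\preceq Q_r .$$

The functions $\tilde P$ and $P_r$ are positive on the same set. It suffices to show that

$$\Phi(x):=\exp(-\gamma\Sigma x/3)\,\tilde P(x)/P_r(x)$$

is nondecreasing on this set for the componentwise order. Indeed, we then have $\Phi(x\wedge x')\le\Phi(x)$ whenever $\tilde P(x)Q_r(x')>0$, and hence $\exp(\gamma\Sigma x/3)P_r=\tilde P/\Phi\preceq Q_r$.

For $z\in\mathbf R^{n+2}$, the set of $y$ with $K(x,y)K(y,z)=1$ is the box $\prod_{l=1}^{n+1}[u_l,v_l]$, where

$$u_l=\max\{x_{l-1},z_l\},\qquad v_l=\min\{x_l,z_{l+1}\}.$$

These endpoints are nondecreasing in $(x,z)$. Since $u_1=z_1$, $v_{n+1}=z_{n+2}$, and $v_l+u_{l+1}=x_l+z_{l+1}$, we have

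$$\Sigma u+\Sigma v=\Sigma x+\Sigma z.\tag{5}$$

The mean of $\exp(\gamma\Sigma y)$ over the box is $\prod\mu(u_l,v_l)$, where $\mu(u,v)=\int_0^1\exp\big(\gamma((1-\theta)u+\theta v)\big)d\theta$. The partial derivatives of $\log\mu$ are $\gamma(1-\bar\theta)$ and $\gamma\bar\theta$, where $\bar\theta$ is the mean of the density on $[0,1]$ proportional to $\exp(\gamma(v-u)\theta)$. If $0\le v-u\le r-1$, then $0\le\gamma(v-u)\le1$, so $\frac12\le\bar\theta\le(\exp(1)-1)^{-1}<\frac23$. Both derivatives are then at least $\gamma/3$. By (5), the function

$$\Psi(x,z):=\exp(-\gamma\Sigma x/3)\prod_l\mu(u_l,v_l)$$

is therefore nondecreasing on the set where $0\le v_l-u_l\le r-1$ for all $l$.

If $r=2$, take $z=(t_0,\dots,t_{n+1})$. Then $P_1(y)=K(y,z)$ a.e., so $\Phi$ is a positive multiple of $\Psi(\cdot,z)$ and we are done. If $r\ge3$, let

$$W(x,z)=P_{r-2}(z)\int K(x,y)K(y,z)\,dy .$$

Then $W\preceq W$. Where $W>0$, the Schoenberg–Whitney theorem gives $z_l\in[t_{l-1},t_{l+r-3}]$, and so $0\le v_l-u_l\le z_{l+1}-z_l\le r-1$. Thus $\Psi$ is nondecreasing on $\{W>0\}$, and $W\preceq\Psi W$. Integrating out $z$ and using (4), we obtain $P_r\preceq\Phi P_r$. This implies the monotonicity of $\Phi$. $\square$

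LEMMA 2.2. *Let $r\ge2$, and let $F^-,F^+\in S_{0,n}$ be nonzero at $t_1,\dots,t_{n+r-1}$. Suppose that $F^\pm$ changes sign at $x_1^\pm<\dots<x_n^\pm$ and that $x^-\le x^+$. Then*

$$\sum_{l=1}^n(x_l^+-x_l^-)\le3^{r-1}\log\left|\frac{\lambda_0(F^+)\lambda_n(F^-)}{\lambda_0(F^-)\lambda_n(F^+)}\right|.$$

*Proof.* Let $F=F^\pm$ and $x=x^\pm$. Only $B_0,\dots,B_{l-1}$ contribute to $F$ on $(-\infty,t_l)$, so $F$ has at most $l-1$ sign changes there. As $F(t_l)\ne0$, we get $x_l>t_l$. Symmetrically, $x_l<t_{l+r-1}$. Hence $P_r(x)$ and $Q_r(x)$ are positive. Cramer's rule for the equations $F(x_l)=0$ gives $|\lambda_0(F)/\lambda_n(F)|=Q_r(x)/P_r(x)$. Now use the inequality of Lemma 2.1 at the pair $(x^+,x^-)$. $\square$

Let $r\ge2$, let $\Delta$ be a compact interval on which $B_p,\dots,B_q$ are linearly independent, and let $\rho\ge1$ be continuous on $\Delta$. Define

$$\|F\|=\max_\Delta|F|/\rho,\qquad \Gamma(p,q)=\max\{\lambda_p(F)\mid F\in S_{p,q},\ \|F\|\le1\}.$$

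LEMMA 2.3. *If $\rho=1$ on a subset of $\Delta\cap[t_{p+r},t_q]$ of measure at least $3^r$, then $\Gamma(p,q)\le8\,\Gamma(p,q-1)$.*

*Proof.* Let $p=0$ and $q=n$. We use the theorem of Jones and Karlovitz [11]: if no element of a $d$-dimensional subspace of $C(\Delta)$ has $d$ sign changes, then every continuous function has a best uniform approximation from this subspace whose error attains its maximal modulus at $d+1$ points with alternating signs. Apply it to $B_0/\rho$ and the subspace $S_{1,n-1}/\rho$, and normalize the error. We obtain $Y\in S_{0,n-1}$ and points $\eta_1<\dots<\eta_n$ in $\Delta$ such that

$$\|Y\|=1,\qquad\lambda_0(Y)=\Gamma(0,n-1),\qquad Y(\eta_l)=(-1)^{l-1}\rho(\eta_l).$$

The sign at $\eta_1$ is positive because $Y$ is positive just to the right of $t_0$ and has at most $n-1$ sign changes.

Suppose that the claim is false. Then there is $F\in S_{0,n}$ with $\|F\|\le1$ and $\lambda_0(F)>8\lambda_0(Y)$. Let $H=B_1+\dots+B_{n-1}$, so that $0\le H\le1$ and $H=1$ on $[t_r,t_n]$. For $|\theta|<\frac34$ set

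$$F_\theta^\pm=\tfrac14F+\theta H\pm Y .$$

These two splines have the same last coefficient. Their first coefficients are positive, with $\lambda_0(F^+_\theta)/\lambda_0(F^-_\theta)<3$.

Since $\|\frac14F+\theta H\|<1$, the sign of $F^\pm_\theta(\eta_l)$ is $\pm(-1)^{l-1}$. Put $\eta_0=t_0$ and $\eta_{n+1}=t_{n+r}$. As $F^-_\theta$ is positive just to the right of $t_0$, it changes sign in each $(\eta_{l-1},\eta_l)$, $1\le l\le n$. Its coefficients therefore alternate strictly, and $\lambda_n(F^\pm_\theta)$ has the sign $(-1)^n$. Consequently $F^+_\theta$ changes sign in each $(\eta_l,\eta_{l+1})$, $1\le l\le n$. Neither spline has further sign changes.

Both splines are nonzero at $t_1$ and $t_{n+r-1}$, and $H>0$ at the knots in between. We can thus choose $\theta_0\in(\frac14,\frac34)$ so that Lemma 2.2 applies for both $\theta=\theta_0$ and $\theta=-\theta_0$. For each of these values, the sign changes satisfy

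$$x_l^-<\eta_l<x_l^+,\qquad\sum(x_l^+-x_l^-)\le3^{r-1}\log3 .$$

Let $\sigma(t)=(-1)^{\#\{l\ge1\,\mid\,\eta_l<t\}}$. Outside the intervals $[x_l^-,x_l^+]$ we have $\sigma F_\theta^\pm\ge0$, and hence $\sigma(\frac14F+\theta H)\ge0$. Using both values of $\theta$, we find that $|F|\ge4\theta_0H$ outside a set of measure at most $2\cdot3^{r-1}\log3<3^r$. At the remaining points of $\Delta\cap[t_r,t_n]$ we have $\rho\ge|F|>1$, contrary to the hypothesis. $\square$

PROPOSITION 2.4. *Let $e$ be a spline of order $r\ge1$, and let $\tau>0$. Suppose that $|e|\le\tau$ on a subset of $[c,d]$ of measure at least $3^r+2r$. Then there is a spline $\tilde e$ of order $r$, with the same knots, such that*

$$\tilde e=e\ \text{ on }(-\infty,c],\qquad\tilde e=0\ \text{ on }[d,\infty),\qquad|\tilde e|\le C_r\max\{|e|,\tau\}\ \text{ on }\mathbf R,$$

*where $C_r$ depends only on $r$.*

*Proof.* For $r=1$, cut $e$ off at a knot in $(c,d)$. For $r\ge2$, number the knots so that those in $[c,d]$ are $t_{r-1},\dots,t_{n+1}$. Let $\Delta=[t_{r-1},t_{n+1}]$ and $\rho=\max\{|e|/\tau,1\}$. Then $\rho=1$ on a subset of $[t_{2r-2},t_{n-r+2}]$ of measure at least $3^r$. Applying Lemma 2.3 $r-1$ times, we get

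$$\Gamma(p,n)\le8^{r-1}\Gamma(p,n-r+1),\qquad0\le p\le r-2.\tag{6}$$

Let $F_0=\tau^{-1}\sum_{i=0}^n\lambda_i(e)B_i$, so that $\|F_0\|\le1$. Given $F_p\in S_{p,n}$ with $p\le r-2$, (6) provides $Y_p\in S_{p,n-r+1}$ with $\lambda_p(Y_p)=\lambda_p(F_p)$ and $\|Y_p\|\le8^{r-1}\|F_p\|$. Put $F_{p+1}=F_p-Y_p\in S_{p+1,n}$.

The sum $Y=Y_0+\dots+Y_{r-2}=F_0-F_{r-1}$ satisfies $\|Y\|\le C_r$. It equals $F_0$ to the left of $\Delta$ and vanishes to the right of $\Delta$. Take $\tilde e=\sum_{i<0}\lambda_i(e)B_i+\tau Y$. $\square$

**3. Order of convergence.** We return to problem (3). By scaling, we assume until Theorem 3.4 that $h=1$, and we continue the nodes outside $[a,b]$ with unit spacing. The letter $C$ denotes constants depending only on $k$, and $\|\cdot\|_{p,U}$ is the norm of $L^p(U)$.

If $\zeta\in Z$ and a closed interval $U\subset[a,b]$ contains at least $r$ nodes, then Rolle's theorem gives

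$$\|\zeta^{(l)}\|_{\infty,U}\le|U|^{r-l-1}\|\zeta^{(r)}\|_{1,U},\qquad0\le l<r\le k.\tag{7}$$

A closed interval of length $k$ contains at least $k$ nodes. So if $|U|\ge k$ or $U=[a,b]$, we can split $U$ into intervals of length at most $2k$, each containing $k$ nodes, and obtain

$$\|\zeta^{(l)}\|_{p,U}\le C\|\zeta^{(r)}\|_{p,U}\quad(l\le r\le k),\qquad\|\zeta^{(l)}\|_{\infty,U}\le C\|\zeta^{(k)}\|_{2,U}\quad(l<k).\tag{8}$$

Let $m=k-j$, let $V\ge0$ be any bounded measurable function, and define

$$\mathcal B(w,\xi)=\int_a^b\big(w^{(m)}\xi^{(m)}+Vw\xi\big)\,dt .$$

Fix $x\in[a,b]$ and $0\le i<k$. By the Riesz theorem there is a unique $G\in Z$ with

$$\mathcal B(G^{(j)},\zeta^{(j)})=\zeta^{(i)}(x)\quad\text{for all }\zeta\in Z.\tag{9}$$

We write

$$w=G^{(j)},\qquad\mathcal E(U)=\int_U\big((w^{(m)})^2+Vw^2\big)dt,\qquad T(t)=\mathcal E([t,b]).$$

If $\chi$ is smooth and vanishes near $x$, then $\chi G\in Z$, and (9) gives

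$$\mathcal B\big(w,(\chi G)^{(j)}\big)=0.\tag{10}$$

For $j\ge1$, consider the distribution $e=(-1)^mw^{(2m)}+Vw$ on $(x,b)$. By (9), $e^{(j)}$ annihilates the test functions that vanish at the nodes, so it is a combination of point masses at the nodes. Thus $e$ is the restriction of a spline of order $j$, again denoted by $e$, and

$$\mathcal B(w,\xi)=\int e\,\xi\,dt\quad\text{for all }\xi\in W^{m,2}\text{ with compact support in }(x,b).\tag{11}$$

LEMMA 3.1. *Let $j\ge1$, $x\le u<v\le b$, and $v-u>2k+4$. Put $J=[u+k+2,v-k-2]$. Then*

$$T(v)\le C\mathcal E([u,v])\qquad\text{or}\qquad\int_J|ew|\le C\mathcal E([u,v]).$$

*Proof.* If $m=0$, then $ew=(1+V)w^2$ and the second inequality holds. Let $m\ge1$. For a constant $M\ge2$ to be fixed below, call a closed interval $U\subset(u,v)$ *balanced* if

$$A:=\|w\|_{\infty,U}=M|U|^{m-1/2}\|w^{(m)}\|_{2,U}>0.$$

On such an interval, $w$ differs by at most $A/M$ from its Taylor polynomial $\pi$ of degree less than $m$ at an endpoint. Hence $A/2\le\|\pi\|_{\infty,U}\le2A$. Taylor's formula and Markov's inequality also give

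$$\|w^{(l)}\|_{\infty,U}\le CA|U|^{-l},\qquad l<m.\tag{12}$$

By equivalence of norms on polynomials and Markov's inequality, there is $\delta\in(0,\frac12]$, depending only on $k$, with the following property. Every interval $U'\subset U$ with $|U'|\ge|U|/(4k)$ contains an interval $U''$ of length $\delta|U|$ on which $|\pi|\ge2\delta A$. Fix $M=1/\delta$. Then

$$|w|\ge\delta A\quad\text{on }U''.\tag{13}$$

If $U'$ has no node in its interior, then $e$ is a polynomial of degree less than $j$ on $U'$. In that case use (11) with $\xi=\psi e$, where $\psi$ is a fixed nonnegative smooth bump function rescaled to $U''$. By equivalence of norms again, and then by (13),

$$|U|\,\|e\|_{\infty,U'}\le C|U|^{1/2-m}\|w^{(m)}\|_{2,U}+C\int_{U''}V|w|\le C\mathcal E(U)/A.\tag{14}$$

*Case 1. Some balanced interval $U$ contains at least $j$ nodes.* By (7) and (12), $\|G^{(l)}\|_{\infty,U}\le CA|U|^{j-l}$ for all $l<k$. Take $U'=U$, and let $\chi$ increase smoothly from 0 to 1 within $U''$, with $|\chi^{(l)}|\le C|U|^{-l}$ for $l\le k$. The Leibniz rule and (13) give

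$$|(\chi G)^{(j)}|\le CA\le C|w|\ \text{ on }U'',\qquad\|(\chi G)^{(k)}\|_{2,U''}\le C\|w^{(m)}\|_{2,U}.$$

Thus $U''$ contributes at most $C\mathcal E(U)$ in modulus to the integral (10). The part to its left contributes nothing, and the part to its right at least $T(v)$. The first inequality follows.

*Case 2. Every balanced interval contains fewer than $j$ nodes.* Let $I=[t_l,t_{l+1}]$ meet $J$.

*Subcase 2.1.* $\|w\|_{\infty,I}\le M|I|^{m-1/2}\|w^{(m)}\|_{2,I}$. Let $t$ be an interior point of $I$ with $w(t)\ne0$. Contracting $I$ toward $t$, we find by continuity a balanced $U\subset I$ with $t$ in its interior. By (14) with $U'=U$, we have $\int_U|ew|\le C\mathcal E(U)$. Any compact set of such points $t$ is covered by finitely many of these intervals, and in a minimal subcover no point belongs to more than two. Hence $\int_I|ew|\le C\mathcal E(I)$.

*Subcase 2.2.* $\|w\|_{\infty,I}>M|I|^{m-1/2}\|w^{(m)}\|_{2,I}$. By (7), this inequality fails for the concentric interval of length $k$. So there is a balanced $U\supset I$ concentric with $I$. We claim that

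$$\|e\|_{\infty,I}\le CD,\qquad D:=\mathcal E(U)/(A|U|).\tag{15}$$

If $|I|\ge|U|/4$, this is (14). Otherwise $I$ lies between the two outer quarters of $U$, and each of them contains an interval $U'$ to which (14) applies. The polynomials $\pi_1,\pi_2$ representing $e$ on these two intervals are then bounded by $CD$ on $U$.

Rescale $U$ to $[0,1]$, and let $z_1<\dots<z_\nu$, $\nu<j$, be the nodes between the two intervals. There is a linear combination $\Lambda$ of the evaluations at these nodes such that

$$e(t)=\pi_1(t)+\Lambda\big((t-\cdot)_+^{j-1}\big)\ \text{ on }I,\qquad\pi_2(t)-\pi_1(t)=\Lambda\big((t-\cdot)^{j-1}\big).$$

By the second identity, $\Lambda$ is bounded by $CD$ on the monomials of degree less than $j$. Expand $\Lambda=\sum_n b_n[z_1,\dots,z_n]$ in divided differences. Then $b_n=\Lambda\big(\prod_{l<n}(\cdot-z_l)\big)$, so $|b_n|\le CD$. The divided differences of $(t-\cdot)_+^{j-1}$ of order less than $j$ are bounded by $C$. The first identity now gives (15), and hence $\int_I|ew|\le C\mathcal E(U)$.

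Each interval $U$ in Subcase 2.2 contains its own $I$ and fewer than $k$ nodes. A given point therefore belongs to at most $2k$ of them. Summation over $I$ gives the second inequality. $\square$

The next lemma shows that $w$ cannot accumulate much mass unless a fixed fraction of the remaining energy $T$ is spent.

LEMMA 3.2. *There is a constant $C_*$, depending only on $k$, such that for $0\le j\le k$, $x\le u<v\le b$, and $u\le b-k$,*

$$T(v)\le C_*\big(T(u)-T(v)\big)\qquad\text{or}\qquad\int_u^v|w|\le C_*T(u)^{1/2}.$$

*Proof.* By (8), the integral of $|w|$ over a subset of $[u,b]$ of measure at most $2k+6$ does not exceed $CT(u)^{1/2}$. We may therefore assume that $v-u>2k+6$. Put

$$c=u+k+3,\qquad d=v-k-2,\qquad\mathcal E=T(u)-T(v),\qquad\mu=\int_c^d|w| .$$

It suffices to show that $T(v)\le C\mathcal E$ or $\mu\le C\mathcal E^{1/2}$. By (8),

$$\|G^{(l)}\|_{2,[u,v]}^2\le C\mathcal E,\qquad0\le l\le k.\tag{16}$$

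Let $\chi$ be a translate of a fixed smooth function, equal to 0 on $(-\infty,c-1]$ and to 1 on $[c,\infty)$, with $0\le\chi\le1$. Write $(\chi G)^{(j)}=\chi w+\xi$. Then $\xi\in W^{m,2}$ is supported in $[c-1,c]$. From (16) and (10),

$$T(v)\le\mathcal B(w,\chi w)+C\mathcal E=-\mathcal B(w,\xi)+C\mathcal E.\tag{17}$$

If $j=0$, then $\xi=0$ and we are done.

Let $j\ge1$. By Lemma 3.1 we may assume that $\int_{c-1}^d|ew|\le C_1\mathcal E$, with $C_1>0$ depending only on $k$. We may also assume that $\mu>0$, so that $\mathcal E>0$. Let

$$\tau=2C_1\mathcal E/\mu,\qquad X=\{t\in[c,d]\mid|e(t)|\le\tau\}.$$

The integral of $|w|$ over $[c,d]\setminus X$ is at most $\mu/2$. Hence, by (16),

$$\mu/2\le\int_X|w|\le C|X|^{1/2}\mathcal E^{1/2}.$$

If $|X|<3^j+2j$, this gives $\mu\le C\mathcal E^{1/2}$.

Otherwise, let $\tilde e$ be the spline of Proposition 2.4 with $r=j$. The function $\chi G$ vanishes at the nodes and to the left of $c-1$, while $\tilde e$ vanishes to the right of $d$. Integrating by parts $j$ times, we get $\int\tilde e\,(\chi G)^{(j)}=0$. Since $\tilde e=e$ on $[c-1,c]$, (11) gives

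$$-\mathcal B(w,\xi)=-\int\tilde e\,\xi=\int\tilde e\,\chi w\le C\int_{c-1}^d|ew|+C\tau\mu\le C\mathcal E .$$

By (17), $T(v)\le C\mathcal E$. $\square$

PROPOSITION 3.3. *The solution of (9) satisfies $\|G\|_1+\|G^{(j)}\|_1\le C$, where $C$ depends only on $k$.*

*Proof.* By (9) and (8), $T(a)=G^{(i)}(x)\le CT(a)^{1/2}$. Hence $T(a)\le C$ and $\|w\|_2\le C$.

Fix $\theta=(C_*+1)/(C_*+2)$, so that $\theta>C_*(1-\theta)$. Suppose that $T(x)>0$, and choose $x=u_0<u_1<\cdots$ with $T(u_n)=\theta^nT(x)$. The first alternative of Lemma 3.2 fails on $[u_n,u_{n+1}]$. Therefore

$$\int_{u_n}^{u_{n+1}}|w|\le C\theta^{n/2}\qquad\text{whenever }u_n\le b-k .$$

Let $\bar u=\lim u_n$, or $\bar u=x$ if $T(x)=0$. Then $T(\bar u)=0$, so if $\bar u\le b-k$, then $w=0$ on $[\bar u,b]$ by (8). The part of $[x,b]$ not yet accounted for has length at most $k$. Thus $\int_x^b|w|\le C$.

The same bound on $[a,x]$ follows by reflection. Finally, $\|G\|_1\le C\|w\|_1$ by (8). $\square$

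We can now prove the main result. Let $\mathcal S$ be the orthogonal complement of $\{\zeta^{(k)}\mid\zeta\in Z\}$ in $L^2[a,b]$. In the clamped case it consists of all splines of order $k$ with knots at the nodes. In the natural case it is spanned by the B-splines of order $k$ supported in $[a,b]$.

THEOREM 3.4. *Let $0\le j\le k$, let $f\in W^{k,2}[a,b]$ satisfy $\alpha\le f^{(j)}\le\beta$ a.e., and let $s$ be the solution of (3). For arbitrary nodes, the following estimates hold with a constant $C$ depending only on $k$.*

(a) *Let $f\in W^{2k,p}[a,b]$, $1\le p\le\infty$, and assume (2) in the natural case. Then*

$$\|f-s\|_p\le Ch^{2k}\|f^{(2k)}\|_p .$$

*If $p=\infty$, then (1) holds for all $i<k$.*

(b) *If $j=k$ and $f\in W^{k,\infty}[a,b]$, then*

$$\|(f-s)^{(i)}\|_\infty\le Ch^{k-i}\min_{g\in\mathcal S}\|f^{(k)}-g\|_\infty,\qquad0\le i<k.$$

*Proof.* The estimates are invariant under scaling, so let $h=1$. Let $\Pi$ denote the pointwise projection onto $[\alpha(t),\beta(t)]$, and let $s_n$ minimize

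$$\|\sigma^{(k)}\|_2^2+n\|\sigma^{(j)}-\Pi\sigma^{(j)}\|_2^2\quad\text{over }\sigma\in f+Z.$$

The minimal value is at most $\|s^{(k)}\|_2^2$, so $(s_n)$ is bounded in $W^{k,2}$. Both terms are convex and continuous, so every weak limit point is feasible and optimal for (3). Hence $s_n\to s$ weakly, and therefore in $C^{k-1}[a,b]$. It is enough to estimate $E=s_n-f$ uniformly in $n$.

Since $f^{(j)}$ lies in $[\alpha,\beta]$, the value of $\Pi s_n^{(j)}$ lies between those of $f^{(j)}$ and $s_n^{(j)}$. Thus $n(s_n^{(j)}-\Pi s_n^{(j)})=VE^{(j)}$ for a measurable $V$ with $0\le V\le n$. With this $V$, the optimality condition for $s_n$ is

$$\mathcal B(E^{(j)},\zeta^{(j)})=-\int f^{(k)}\zeta^{(k)}\quad\text{for all }\zeta\in Z.$$

Taking $\zeta=G$ here and $\zeta=E$ in (9), we get

$$E^{(i)}(x)=-\int f^{(k)}G^{(k)}.\tag{18}$$

We may subtract any $g\in\mathcal S$ from $f^{(k)}$ in (18), so (b) follows from Proposition 3.3.

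Under the assumptions of (a), integration by parts turns (18) into $E^{(i)}(x)=(-1)^{k+1}\int f^{(2k)}G$, and Proposition 3.3 gives (1). For $i=0$, write $G=G_x$. By (9), $G_x(y)=G_y(x)$. The integrals of $|G_x(y)|$ with respect to either variable are therefore at most $C$, and Schur's test gives the estimate in $L^p$. $\square$

*Remark* 3.5. For $k=2$ and $f\in W^{4,\infty}$, with the end conditions of part (a), the best positive, monotone, or convex interpolant of a function with the same property has error $O(h^4)$ on every mesh. Its first derivative has error $O(h^3)$. The same holds for interpolation in any strip containing the graph of $f$.

**4. Constraints determined by the data.** The problem in [5, 9] is the natural case of (3) with $k=j=2$ and the following bounds. Let $N\ge4$, and suppose that the second divided differences $d_l=[t_{l-1},t_l,t_{l+1}]f$, $0<l<N$, are nonzero. A mesh interval is assigned to $\Omega_1$ if $d_l>0$ at each of its endpoints $t_l$ other than $a$ and $b$. It is assigned to $\Omega_2$ if $d_l<0$ at each such endpoint, and to $\Omega_3$ otherwise. The constraints are

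$$s''\ge0\ \text{ on }\Omega_1,\qquad s''\le0\ \text{ on }\Omega_2.\tag{19}$$

By [15, Theorem 4.3], the solution exists and is unique. Moreover, there is a linear spline $u$, vanishing at $a$ and $b$, such that $s''$ equals $\max\{u,0\}$ on $\Omega_1$, $\min\{u,0\}$ on $\Omega_2$, and $u$ on $\Omega_3$.

If $f$ satisfies (19), Theorem 3.4 applies on every mesh. Near an inflection point, however, $f$ may violate (19). On equally spaced nodes this does no harm.

THEOREM 4.1. *Let the nodes be equally spaced, let $f\in W^{4,\infty}[a,b]$ with $f''(a)=f''(b)=0$, and let all $d_l$ be nonzero. Then the best interpolant subject to (19) satisfies*

$$\|(f-s)^{(i)}\|_\infty\le65\,h^{4-i}\|f^{(4)}\|_\infty,\qquad i=0,1.$$

*Proof.* Let $t_l=l$ and $\varepsilon=\|f^{(4)}\|_\infty$. Let $v$ be the linear spline with nodal values $v_l=2d_l$ and $v_0=v_N=0$. Since $|v_l-f''(l)|\le\varepsilon/12$, we have

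$$\|v-f''\|_\infty\le\varepsilon,\qquad|v_l-2v_{l+1}+v_{l+2}|\le2\varepsilon.\tag{20}$$

Put $e=u-v$ and $\varphi=s''-v$. Then $\varphi$ equals $\max\{e,-v\}$ on $\Omega_1$, $\min\{e,-v\}$ on $\Omega_2$, and $e$ on $\Omega_3$. On the corresponding mesh intervals it is convex, concave, or linear. Since $v\ge0$ on $\Omega_1$ and $v\le0$ on $\Omega_2$, the value of $\varphi$ always lies between 0 and that of $e$. Define

$$p_l=\int_0^1\varphi(l+t)(1-t)\,dt,\qquad q_l=\int_0^1\varphi(l+t)\,t\,dt .$$

The interpolation conditions and (20) give $|q_{l-1}+p_l|\le\varepsilon$ for $0<l<N$. If $\varphi$ is convex on $(l,l+1)$, then

$$q_l-2p_l\ge-\tfrac12\varphi(l+0),\qquad p_l-2q_l\ge-\tfrac12\varphi(l+1-0).\tag{21}$$

Indeed, the first inequality is an equality for affine functions and holds for $(t-z)_+$, $0<z<1$. The second is its mirror image.

Let $\mu$ be the largest of all the numbers $|p_l|$ and $|q_l|$. We show that $\mu\le8\varepsilon$, and may assume that $\mu>2\varepsilon$. On the first and last mesh intervals $\varphi$ is linear and vanishes at the outer endpoint, so $p_0=q_0/2$ and $q_{N-1}=p_{N-1}/2$. Thus there is an interior node $l$ at which $q_{l-1}$ and $p_l$ have opposite signs and moduli at least $\mu-\varepsilon$. After changing the sign of $f$ and reflecting, if necessary, we have

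$$e(l)\ge0,\qquad p_l\le-(\mu-\varepsilon).$$

It follows that $e(l+1)<0$, and so $l+1<N$.

If $\varphi$ were concave on $(l,l+1)$, then (21) for $-\varphi$ would give $|q_l|\ge2(\mu-\varepsilon)>\mu$. Hence this interval belongs to $\Omega_1$, and the next one to $\Omega_1$ or $\Omega_3$. By (21), $q_l\le p_l/2$, so $p_{l+1}\ge|p_l|/2-\varepsilon$. From $\varphi\ge e$ and $\varphi\ge-v$ on $(l,l+1)$ we also get

$$|p_l|\le|e(l+1)|/6,\qquad|p_l|\le(2v_l+v_{l+1})/6 .$$

If the next interval belongs to $\Omega_1$, then $v_{l+2}\ge0$, and the last bound together with (20) gives $|p_l|\le v_{l+1}+\varepsilon$. In both cases, therefore, $-\varphi(l+1+0)\ge|p_l|-\varepsilon$. Applying (21) on $(l+1,l+2)$, we obtain

$$\mu\ge q_{l+1}\ge\tfrac32|p_l|-\tfrac52\varepsilon\ge\tfrac32\mu-4\varepsilon .$$

This proves that $\mu\le8\varepsilon$.

Now consider any mesh interval $(l,l+1)$, and let $m_\pm$ be the integrals of the positive and negative parts of $\varphi$ over it. Then $|m_+-m_-|\le2\mu$. Suppose that $\varphi$ changes sign there, necessarily at a single point $l+z$. On each side of this point, $|\varphi|$ is either concave or increasing with the distance from $l+z$. The distance of its centroid from $l+z$ is thus at least one third of the length of that side. Consequently

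$$\tfrac13\min\{m_+,m_-\}\le\left|\int_0^1\varphi(l+t)(t-z)\,dt\right|=|(1-z)q_l-zp_l|\le\mu .$$

In all cases $m_++m_-\le8\mu\le64\varepsilon$. By (20), $\int_l^{l+1}|s''-f''|\le65\varepsilon$, and (7) completes the proof. $\square$

**5. Examples.** The following examples show the limits of Theorems 3.4 and 4.1.

*Example* 5.1. Estimate (1) fails for general convex constraints. Take the clamped case with $t_l=lh$, $h=1/N$, and $f^{(2k)}=1$. Let $\psi\ge0$ be a nonzero smooth function supported in $(0,1)$, and let

$$\zeta(t)=\sqrt N\,\psi(t/h)+\sum_{l=1}^{N-1}\psi(t/h-l).$$

The minimizer of $\|s^{(k)}\|_2$ on the line $f+\mathbf R\zeta$ is $s=f+\lambda\zeta$, where $|\lambda|=\int\zeta\big/\|\zeta^{(k)}\|_2^2$ is of exact order $h^{2k}$. Hence $\|f-s\|_\infty$ is of exact order $h^{2k-1/2}$.

*Example* 5.2. Theorem 3.4(b) fails for $i=k$, although without constraints it holds by [17]. Consider clamped convex interpolation with $k=2$ at the nodes $0,1,1+L$, and let $H_0,H_1,H_2$ be the corresponding hat functions. For $R>1$ let $u=RH_0-R^2H_1+\frac12H_2$.

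On $[0,1]$ let $g$ be the constant $2\int u_+H_0$, which is less than 1. On $[1,1+L]$ let $g$ be the characteristic function of the interval ending at $1+L$ for which $\int gH_2=\int u_+H_2$. Then $g-u_+$ is orthogonal to $H_0$ and $H_2$, and

$$\int(g-u_+)H_1=\int_0^1u_+(H_0-H_1)-\kappa L,$$

with $\kappa$ independent of $L$. The integral on the right is positive because $u_+$ vanishes on $[\frac12,1]$. Also $\kappa>0$, because on $[1,1+L]$ the function $g-u_+$ changes sign once, from negative to positive, while $H_1/H_2$ decreases. Choose $L$ so that the right-hand side is zero.

Let $f''=g$, and let $s''=u_+$ with the same value and slope as $f$ at 0. Then $s\in f+Z$. Every convex $\sigma\in f+Z$ satisfies $\int u_+\sigma''\ge\int u\sigma''=\|u_+\|_2^2$, so $s$ is the best convex interpolant. But $\|f''\|_\infty=1$, whereas $\|s''\|_\infty=R$ is arbitrarily large.

*Example* 5.3. Theorem 4.1 fails on general nodes, even with bounded mesh ratio. Let $f(t)=-\sin t$ on $[-\pi,\pi]$ and $\delta=\pi/n$. Take as nodes all multiples of $\delta$ in this interval except $0,\delta,2\delta,3\delta$, so that $h=5\delta$.

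The second divided differences at the nodes $-\delta$ and $4\delta$ are $\delta/6+O(\delta^3)$ and $4\delta/3+O(\delta^3)$, and the others are nonzero. For large $n$, (19) therefore forces $s$ to be convex on $[-\delta,4\delta]$. On the other hand,

$$f(-\delta)-2f(-\delta/2)+f(0)=-\delta^3/8+O(\delta^5).$$

Hence $\|f-s\|_\infty\ge\delta^3/32-O(\delta^5)$. The loss comes from the rule that selects the constraints. If (19) is replaced by the true sign pattern of $f''$, Theorem 3.4 gives order four on the same nodes.
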